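# How Fast Can an Event-Triggered Funnel Close? Sharp Limits for Unknown Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a performance funnel may shrink to zero when an unknown system $\dot y=f(y)+u$ of dimension $n\ge2$ is regulated to a set point by a zero-order hold input with inter-event times bounded away from zero. We consider nonincreasing funnel radii and arbitrary deterministic causal controllers with exact, continuous state measurement. If $f$ is only known to be continuous, the radius cannot tend to zero at any rate. If $f$ is smooth or has a Hölder continuous derivative, the feasible radii are exactly those that decay at most doubly exponentially. If the derivative has a logarithmic modulus of continuity, they are exactly those that decay no faster than some $t^{-Ct}$. For locally Lipschitz $f$, exponential decay is feasible and $t^{-Ct}$ remains an upper limit; the gap between these two rates is left open.

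## I. Introduction

Funnel control [1], [2] confines the tracking error of an unknown system to a ball of prescribed radius $1/\varphi(t)$. With continuous actuation, $\varphi$ may be unbounded, so that the funnel also enforces asymptotic tracking [3], [4].

The zero-order hold design in [5] uses bounds on the dynamics, and the discretization analysis in [6] concerns radii bounded away from zero. Schaa and Berger [7] gave an event-triggered funnel controller for $\dot y=f(y)+u$ that needs only continuity of $f$ and has a positive minimum inter-event time. Their theorem assumes that $\varphi$ is bounded.

In this paper, we ask whether any controller can dispense with this assumption. For a moving reference the answer is easily seen to be negative in general (Remark 3). For a constant reference, $n\ge2$ and nondecreasing $\varphi$, it depends on the smoothness of the unknown $f$.

- For continuous $f$, the class treated in [7], boundedness of $\varphi$ is necessary.
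- If $Df$ has a modulus of continuity $\omega(r)=O(|\ln r|^{-p})$ with $p>0$, a funnel can be enforced exactly when Newton's error recursion $r\mapsto r\omega(r)$ reaches the radius $1/\varphi(t)$ in $O(t)$ iterations.
- For $f\in C^\infty$, the exact condition is $\varphi(t)\le\exp(e^{Ct})$ for some $C$ and all large $t$. This is the same as for a Hölder continuous derivative.

The negative results cover all deterministic causal controllers, even if the minimum inter-event time may depend on $f$. The matching controller uses exact measurements, and we claim no robustness to noise.

Event-triggered stabilization at a prescribed rate is studied for known models in [8], and limits on convergence due to bounded gain are derived in [9]. Our limits come from ignorance of $f$. In this they resemble the results of Xue and Guo [10] on sampled-data feedback, but here the state is observed continuously and the controller chooses the update times.

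Our controller combines the finite-difference Newton method [11] with switching through a list of candidate controllers, as in [12]. Altering a function where an algorithm has not yet evaluated it is a classical way to bound convergence orders [13], [14]. The new difficulty is that a controller observes $f$ along entire curves, which it can retrace. We address this with a rigidity lemma for rotating vector fields and with a barrier construction.

Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $B_r$ is the open ball of radius $r$ about the origin, and $e_1,\dots,e_n$ are the unit vectors.

## II. Problem Formulation

We consider
$$\dot y(t)=f(y(t))+u(t),\qquad y(0)=y^0\in\mathbb R^n\setminus\{0\},\qquad n\ge2, \tag{1}$$
with the set point shifted to the origin. Here $u$ is the input that reaches the plant, denoted $S_Mu$ in [7]. The function $\varphi:\mathbb R_{\ge0}\to(0,\infty)$ is continuous and nondecreasing, with $\varphi(0)\|y^0\|<1$. We put $R=1/\varphi(0)$.

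**Definition 1.** A *controller* is any map that assigns a value $u(t)$ to each history $y|_{[0,t]}$. A *global solution* is a locally absolutely continuous $y$ on $\mathbb R_{\ge0}$ that solves (1), where the generated input is right-continuous and piecewise constant with locally finitely many jumps. The jump times and $0$ are the *update times*. Consecutive update times delimit the *sampling intervals*.

The controller *succeeds* for $f$ if there is a global solution such that $\varphi(t)\|y(t)\|<1$ for all $t\ge0$ and the lengths of the sampling intervals have a positive lower bound. We call $\varphi$ *admissible* for a class $\mathcal F$ if one controller succeeds for all $f\in\mathcal F$.

The controller may depend on $\varphi$, $y^0$ and $\mathcal F$, and the lower bound $t_{\min}$ may depend on $f$. A successful input is automatically bounded by $2R/t_{\min}+\sup_{B_R}\|f\|$.

A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_{\ge0}\to[0,\frac12]$ that vanishes exactly at $0$. It satisfies
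$$\omega(\lambda r)\ge\lambda\,\omega(r)\qquad\text{for }\lambda\in[0,1]. \tag{2}$$
The class $C^{1,\omega}$ consists of the $f\in C^1$ with $\|Df(x)-Df(x')\|\le C\omega(\|x-x'\|)$ on each ball, where $C$ depends on $f$ and the ball. It contains $C^2$. Define
$$r_0=1,\qquad r_{j+1}=r_j\,\omega(r_j),\qquad N_\omega(x)=\min\{j\ge0\mid xr_j\le1\}.$$

The bounded case follows from [7, Thm. 2 and Rem. 4]. Let $\tilde\varphi\in W^{1,\infty}$ with $\inf\tilde\varphi>0$ and $\tilde\varphi(0)\|y^0\|<1$, and let $M,\alpha>0$. For every continuous $f$, the controller given there, with $I^0=0$, yields a global solution with a positive minimum inter-event time and $\|y(t)\|<1/\tilde\varphi(t)+M/\alpha$. If $\varphi$ is bounded, the right-hand side can be chosen below $1/\varphi(t)$. Hence every bounded $\varphi$ is admissible for the class of continuous maps.

## III. Controller Design

Fix thresholds $\varphi(0)\|y^0\|<\theta_1<\theta_2<\dots<1$. The input is zero until $\varphi\|y\|$ reaches $\theta_1$. *Mode $i$* starts when $\varphi\|y\|$ first reaches $\theta_i$ and ends when it first reaches $\theta_{i+1}$. Within a mode, the input is recomputed with a period $h$ that is chosen at the start of the mode.

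At each such time $t$, the value of $f$ at $x=y(t)$ is available from the history as $\dot y(t_-)-u(t_-)$. A *step with displacement $w$* applies
$$\boxed{\,u=-f(x)+w/h\quad\text{on }[t,t+h).\,} \tag{3}$$
A *halving step* uses $w=-x$. A *Newton cycle* from $x_0$, with $r=\|x_0\|$, first makes $n$ steps with displacements $re_1,\dots,re_n$, arriving at $x_1,\dots,x_n$. It then makes one step with
$$w=-\Big(\frac1h\int_0^he^{As}ds\Big)^{-1}x_n,\qquad\text{where}\quad A(x_j-x_{j-1})=f(x_j)-f(x_{j-1}),\quad 1\le j\le n.$$
If these equations do not determine $w$, we set $w=0$.

For the class $C^{1,\omega}$, each mode makes $j_0$ halving steps, where $2^{j_0}\ge\max\{15n,R\}$, followed by Newton cycles. For locally Lipschitz maps, it makes only halving steps.

**Theorem 2.** *If $N_\omega(\varphi(t))=O(t)$ as $t\to\infty$, then $\varphi$ is admissible for $C^{1,\omega}$. If $\varphi(t)\le e^{Ct}$ for some $C$ and all large $t$, then $\varphi$ is admissible for the class of locally Lipschitz maps.*

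*Proof.* Let $\mathcal F_i$ consist of the maps in the class that are $i$-Lipschitz on $B_{3R}$ and, in the first case, satisfy $\|Df(x)-Df(x')\|\le i\omega(\|x-x'\|)$ there. In Steps 1–3, we choose $h$ so that mode $i$ never ends if $f\in\mathcal F_i$. We require $ih\le1/(2\sqrt n)$.

*Step 1: We estimate one step.* If $\|x\|+2\|w\|<3R$, Gronwall's inequality gives, for $s\in[0,h]$,
$$\|y(t+s)-x\|\le\tfrac{2s}h\|w\|,\qquad\big\|y(t+s)-x-\tfrac shw\big\|\le is\|w\|. \tag{4}$$
Thus a halving step satisfies $\|y(t+s)\|\le(1-\frac s{2h})\|x\|$.

*Step 2: We show that a Newton cycle with $r\le R/(15n)$ satisfies $\|y\|\le15nr$ throughout and ends with $\|y\|\le r\omega(r)$.* The case $r=0$ is trivial. Below, $C_i$ denotes constants that depend only on $i$ and $n$.

By (4), the first $n$ steps satisfy $\|y\|\le3nr$. The matrix with columns $x_j-x_{j-1}$ equals $r(\mathrm{Id}+E)$ with $\|E\|\le\frac12$. Taylor's formula and (2) give $\|A-Df(0)\|\le C_i\omega(r)$, and hence
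$$\|f(z)-f(x_n)-A(z-x_n)\|\le C_i\,r\omega(r)\qquad\text{for }\|z\|\le15nr.$$
For small $h$, the last displacement satisfies $\|w\|\le2\|x_n\|$, so $\|y\|\le15nr$ by (4). The solution of $\dot z=A(z-x_n)+w/h$ with $z(0)=x_n$ satisfies $z(h)=0$. The cycle therefore ends with $\|y\|\le he^{h\|A\|}C_i\,r\omega(r)$, which is at most $r\omega(r)$ for small $h$.

*Step 3: We show that the mode does not end.* Let it start at $t'$, and choose $t''>t'$ with $\varphi(t'')\|y(t')\|<\theta_{i+1}$. By Steps 1 and 2 and the choice of $j_0$, we have $\|y(t)\|\le\|y(t')\|$ during the mode. So the mode does not end in $[t',t'']$.

During cycle $j=0,1,\dots$ we have $\|y\|\le15nr_j$. Choose $C$ with $N_\omega(\varphi(t))\le Ct$ for $t\ge t''$, and $j_1$ with $15n2^{-j_1}<\theta_1$. For small $h$, every $t\ge t''$ lies in a cycle with
$$j\ge\frac{t-t'}{(n+1)h}-j_0-1\ge Ct+j_1.$$
Since $r_{j+1}\le r_j/2$, it follows that $\varphi(t)\|y(t)\|\le15n2^{-j_1}<\theta_{i+1}$.

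In the Lipschitz case, the same argument applies with the bound $\|y\|\le R2^{-j}$ during halving step $j$. All conditions on $h$ involve only $i,n,\omega,\varphi$ and $t'$.

*Step 4: We conclude.* Every $f$ in the class belongs to $\mathcal F_i$ for all large $i$, so only finitely many modes occur. The solution stays in the funnel and is global. Eventually all updates lie on one periodic grid, which gives a positive minimum inter-event time. ∎

**Remark 3.** Three observations explain the setting.

- If $f=0$ and the reference is $e_1\sin t$, then $y$ is affine on each sampling interval. With a minimum inter-event time, the tracking error cannot tend to zero.
- If $f$ is locally Lipschitz and *known*, every $\varphi$ can be enforced with two input values. By (4) and Brouwer's theorem, one short step can land exactly at $0$, after which $u=-f(0)$ is held.
- If $n=1$, every $\varphi$ is admissible for unknown locally Lipschitz $f$. Mode $i$ applies a large constant input toward the origin until $y=0$, and then holds $u=-f(0)$.

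## IV. Limits for Differentiable Dynamics

Suppose that a controller succeeds for every $f$ in a class containing $C^\infty$. We will try to construct a member of the class for which it fails.

After permuting coordinates, $(y_1^0,y_2^0)\ne0$. We use only maps of the form $(\tilde f(y_1,y_2),0,\dots,0)$. From now on, $y$, $u$ and $f$ denote the first two components, while the update times remain those of the full input. The following principle is used throughout.

> **(P)** Let $y$ be a global solution for $f$. If $\hat f=f$ on $y([0,t])$ and $\hat f$ is Lipschitz near this set, then every global solution for $\hat f$ has the same state and input on $[0,t]$.

Indeed, if the states agree on $[0,s]$, then so do the inputs. Both inputs stay constant for a short time after $s$, and uniqueness for ordinary differential equations extends the agreement.

We modify a smooth, globally Lipschitz $f$ repeatedly while a *current time* moves forward. The symbol $y$ denotes the solution for the current $f$. It is unique by (P), and it lies in the funnel by hypothesis. We never change $f$ on the trajectory up to the current time, and we keep this trajectory away from $0$.

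The construction proceeds in *rounds* $m=1,2,\dots$. Round $m$ has a parameter $\tau\le1/m$ and ends once the history contains a completed sampling interval shorter than $\tau$. Suppose that every round ends and that the maps converge to a member of the class that is locally Lipschitz outside $0$. By (P), the controller then fails for the limit, a contradiction.

Let $L$ be a Lipschitz constant of $f$, let $(L+1)T\le\frac1{20}$, and let $\tau\le T/4$. An *arc* is a solution $\gamma:[0,T]\to\mathbb R^2$ of $\dot\gamma=f(\gamma)+v$ with constant input $v$. Its *speed* is $\|\dot\gamma(0)\|$.

Put $s_0=0$, and let $s_{k+1}$ be the earlier of $s_k+T/2$ and the first update time after $s_k$. Write $\ell_k=s_{k+1}-s_k$. Let $\gamma_k$ be the arc of the current $f$ that starts at $y(s_k)$ with input $u(s_k)$. On $[0,\ell_k]$ it traces the closed-loop trajectory.

If $\ell_k+\ell_{k+1}<\tau$, then $[s_{k+1},s_{k+2})$ is a sampling interval shorter than $\tau$. In a round that never ends, we therefore have $s_k\ge(k-1)\tau/2$, and so
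$$\varphi(t)<1/\|y(s_k)\|\qquad\text{for }k=\lceil2t/\tau\rceil+1. \tag{5}$$

Fix a smooth $\Theta:\mathbb R^2\to[0,1]$ that equals $1$ on $B_{1/2}$, vanishes outside $B_1$, and is $3$-Lipschitz.

**Lemma 4.** *Let $\gamma$ be an arc with speed $a$, and let $\nu$ be a unit vector orthogonal to $\dot\gamma(0)$. For a perturbation $g$, let $\tilde\gamma$ be the arc of $f+g$ with the same initial point and input.*

a) *We have $\|\dot\gamma(s)-\dot\gamma(0)\|\le a/19$ on $[0,T]$.*

b) *If $g=\chi\nu$ with a $1$-Lipschitz function $\chi:\mathbb R^2\to[0,a]$, then for all $s,s^*\in[0,T]$,*
$$\|\tilde\gamma(s)-\gamma(s^*)\|\ge\frac12\int_0^{s^*}\chi(\gamma(\sigma))\,d\sigma.$$

c) *Let $0<3\eta\le\rho\le\min\{1,\|\gamma(0)\|\}$. For one of the choices $g=0$ and $g=\eta\Theta(\cdot/\rho)\nu$, we have $\|\tilde\gamma\|\ge\eta\rho/(20(1+a))$ on $[0,T]$.*

*Proof.* a) We have $\|\dot\gamma(s)-\dot\gamma(0)\|\le L\|\gamma(s)-\gamma(0)\|\le a(e^{Ls}-1)$, and $e^{1/20}-1<1/19$.

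b) Put $z=\tilde\gamma-\gamma$ and $H(s)=\int_0^s\chi(\gamma)$. Then $\|\dot z-\dot H\nu\|\le(L+1)\|z\|$, and Gronwall's inequality gives $\|z(s)-H(s)\nu\|\le H(s)/19$. Together with a), this shows that $\tilde\gamma(s)-\gamma(s^*)$ differs from $H(s)\nu+(s-s^*)\dot\gamma(0)$ by at most $(H(s)+a|s-s^*|)/19$. The two summands are orthogonal and $\chi\le a$, so
$$\|\tilde\gamma(s)-\gamma(s^*)\|\ge\tfrac12\big(H(s)+a|s-s^*|\big)\ge\tfrac12H(s^*).$$

c) Let $d\le\rho/4$ be the claimed bound. If $g=0$ fails, then $\|\gamma(s^*)\|<d$ for some $s^*$. By a), we have $a\ge\rho$, and $\gamma$ spends time at least $\rho/(5a)$ in $B_{\rho/2}$ before $s^*$. Now b) gives $\|\tilde\gamma(s)-\gamma(s^*)\|\ge\eta\rho/(10a)\ge2d$ for all $s$. ∎

A *local move* at $s_k$ is an application of c) to $\gamma_k$ with $\rho\le\min_{[0,s_k]}\|y\|$. It preserves the history and ensures that $y\ne0$ on $[0,s_{k+1}]$. By the choice of $\eta$, it can be made arbitrarily small in any $C^m$ norm.

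**Theorem 5.** *If $\varphi$ is admissible for $C^\infty$, then $\varphi(t)\le\exp(e^{Ct})$ for some $C$ and all large $t$.*

*Proof.* Start with $f=0$, $L=1$ and $T=1/40$. In round $m$, take $\tau=\min\{1/m,T/4\}$. At each $s_k$, make a local move with
$$\rho=\rho_k:=\min\Big\{1,\min_{[0,s_k]}\|y\|\Big\},\qquad\eta=c_m2^{-k}\rho_k^m.$$
Here $c_m\in(0,\frac13]$ is so small that the derivatives of the perturbation of orders $0,\dots,m$ are bounded by $2^{-k-1}$. Then $L=1$ remains valid. If all rounds ended, the limit would be smooth. Hence some round $m$ never ends.

In this round, the input equals $u(s_k)$ on an interval of length $\tau$ that starts or ends at $s_k$. Since $\|y\|<R$, Lemma 4a) bounds the speed of $\gamma_k$ by $3R/\tau$. Lemma 4c) then gives $\rho_{k+1}\ge c\,2^{-k}\rho_k^{m+1}$ with $c>0$ independent of $k$. Thus $\ln(1/\rho_k)=O((m+2)^k)$, and (5) proves the claim. ∎

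Local moves use only the unvisited ball around the origin. For the sharp bound in $C^{1,\omega}$, we must deflect an arc along a substantial part of its length, so that part must stay away from the earlier trajectory. A rotation makes this possible, because the shape of an arc then determines its input. Let $J(y_1,y_2)=(-y_2,y_1)$.

**Lemma 6.** *There is an absolute constant $c_0\in(0,10^{-3}]$ with the following property. Let $f\in C^1$ satisfy $\|Df-J\|\le\frac1{10}$, and let $T=1/50$. Let $\gamma,\zeta$ be arcs with inputs $v,w$, where $\gamma$ has speed $a\ge\rho>0$. Suppose that $\gamma$ is within distance $\delta=c_0\mu^2\rho$ of $\zeta([0,T])$ at four times $p_1<\dots<p_4$ whose gaps are at least $\mu>0$. Then $\|v-w\|\le\rho$.*

*Proof.* In this proof, $C$ denotes absolute constants, and subscripts on $\gamma,\zeta,v,w$ denote components. Rotate the coordinates so that $\dot\gamma(0)=(a,0)$, and let $b$ be the speed of $\zeta$.

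*Step 1: We write $\zeta$ as a curved graph.* By Lemma 4a), the points of $\zeta$ near $\gamma(p_1)$ and $\gamma(p_2)$ span a nonzero chord with slope at most $1/10$ in absolute value. All chords and tangents of $\zeta$ make an angle of at most $\arcsin(1/19)$ with the line spanned by $\dot\zeta(0)$. Hence $\zeta$ is the graph of a $C^2$ function $G$ with $|G'|\le1/4$. Moreover,
$$\det(\dot\zeta,\ddot\zeta)=\langle J\dot\zeta,Df(\zeta)\dot\zeta\rangle\ge\tfrac9{10}\|\dot\zeta\|^2.$$
So $G''$ has constant sign and $|G''|\ge1/(2b)$.

Move $p_1$ and $p_4$ inward by $2\delta/a\le\mu/2$. Then $\gamma_1([p_1,p_4])$ lies in the domain of $G$, and $z=\gamma_2-G(\gamma_1)$ satisfies $|z(p_i)|\le5\delta$ for all $i$.

*Step 2: We compare the inputs.* Put $P=(\gamma_1,G(\gamma_1))$ and $\xi=(-G'(\gamma_1),1)$. Since $\xi$ is orthogonal to $f(P)+w$,
$$\dot z=\langle\xi,v-w\rangle+\langle\xi,f(\gamma)-f(P)\rangle=\langle\xi,v-w\rangle+qz$$
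for a continuous function $q$ with $|q|\le2$.

Apply the mean value theorem to $z\exp(-\int q)$ on $[p_1,p_2]$ and on $[p_3,p_4]$. This gives two times, at least $\mu$ apart, at which $|\langle\xi,v-w\rangle|\le C\delta/\mu$. By Step 1, the values of $G'(\gamma_1)$ at these times differ by at least $a\mu/(4b)$. Solving for the two components of $v-w$ yields
$$\|v-w\|\le C\delta\mu^{-2}(1+b/a).$$
Comparing the velocities of the arcs near $\gamma(p_2)$ gives $b\le2a+2\|v-w\|$. Hence $\|v-w\|\le3Cc_0\rho+2Cc_0\|v-w\|$, and the claim follows for $c_0\le1/(6C)$. ∎

**Theorem 7.** *Let $\omega(r)=O(|\ln r|^{-p})$ as $r\to0$, for some $p>0$. If $\varphi$ is admissible for $C^{1,\omega}$, then $N_\omega(\varphi(t))=O(t)$.*

*Proof.* Start with $f(y)=Jy$, $L=11/10$ and $T=1/50$. We measure perturbations by
$$|g|=\sup\|g\|+\sup\|Dg\|+\sup_{x\ne x'}\frac{\|Dg(x)-Dg(x')\|}{\omega(\|x-x'\|)}.$$
At $s_0$, make a local move with $|g|\le1/50$. At each later $s_k$, we will make at most two changes, each with $|g|\le1/(50k^2)$. Thus $\|Df-J\|\le1/10$ throughout, and the limit belongs to $C^{1,\omega}$. Some round must therefore be endless.

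*Step 1: We set up an invariant.* Let a round start at $s_{k_0}$ with $k_0\ge1$. Since $y\ne0$ on $[0,s_{k_0}]$, we can choose $\tau\le\min\{1/m,T/4\}$ so small that $\gamma_j\ne0$ on $[0,\ell_j+\tau]$ for all $j<k_0$. Put $\sigma_k=\tau k/(k+1)$. On arrival at $s_k$, we will have a number $\rho_k\in(0,1]$ such that
$$\|\gamma_j(s)\|\ge\rho_k\qquad\text{for all }j<k\text{ and }s\in[\sigma_{k-1},\ell_j+\tau]. \tag{6}$$
For $k=k_0$, such a number exists by compactness.

If the round has not ended at $s_k$, then (6) implies $\|y(s_k)\|\ge\rho_k$. This is immediate if $\ell_{k-1}\ge\tau$. Otherwise $s_k$ is an update time and $s_{k-1}$ is not. In that case $\ell_{k-2}=T/2$ and $y(s_k)=\gamma_{k-2}(\ell_{k-2}+\ell_{k-1})$, to which (6) applies.

*Step 2: We show that an arc aimed at the origin passes through unexplored territory.* With an absolute constant $c_1\in(0,1)$ fixed in Step 3, put
$$\mu=\frac{\tau}{6k^2(k+1)},\qquad\delta=c_0\mu^2\rho_k,\qquad\eta=c_1k^{-2}\delta\,\omega(\delta),\qquad d=\frac{\eta\mu}2.$$
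Suppose that $\|\gamma_k(s^*)\|<d$ for some $s^*\in[\sigma_k,T]$. Since $d\le\rho_k/4$ and $\|\gamma_k(0)\|\ge\rho_k$, the speed of $\gamma_k$ is at least $\rho_k$.

The interval $W=[s^*-\sigma_k,s^*-\sigma_{k-1}]$ has length $6k\mu$. For $j<k$, let $W_j$ be the set of $s\in W$ for which $\gamma_k(s)$ is within distance $\delta$ of $\gamma_j([0,\ell_j])$. We claim that $W_j$ has measure at most $3\mu$.

Otherwise, $W_j$ contains four times with gaps at least $\mu$, and Lemma 6 gives $\|u(s_k)-u(s_j)\|\le\rho_k$. Take $s\in W_j$ and $s'\in[0,\ell_j]$ with $\|\gamma_k(s)-\gamma_j(s')\|\le\delta$. Following both arcs for the time $s^*-s\in[\sigma_{k-1},\tau]$, we obtain
$$\|\gamma_j(s'+s^*-s)\|\le d+(\delta+T\rho_k)e^{LT}<\rho_k.$$
This contradicts (6) and proves the claim.

Consequently, on a subset of $W$ of measure at least $3k\mu$, the arc $\gamma_k$ has distance greater than $\delta$ from $K=y([0,s_k])$.

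*Step 3: We deflect the arc and restore the invariant.* In the situation of Step 2, let $\chi_0$ be the indicator function of $\{\operatorname{dist}(\cdot,K)>\delta/2\}$, convolved with a standard mollifier supported in $B_{\delta/4}$. It vanishes on $K$ and equals $1$ at distance greater than $\delta$ from $K$. Its first two derivatives are bounded by $C/\delta$ and $C/\delta^2$, with $C$ absolute.

Add $g=\eta\chi_0\nu$ to $f$, where $\nu$ is a unit vector orthogonal to $\dot\gamma_k(0)$. By (2),
$$|g|\le\frac{C\eta}{\delta\,\omega(\delta)}=Cc_1k^{-2}\le\frac1{50k^2}$$
for small $c_1$. By Lemma 4b), the whole new arc has distance at least $3\eta\mu/2=3d$ from the old point $\gamma_k(s^*)$. If there is no $s^*$ as in Step 2, we make no change. In both cases, $\|\gamma_k\|\ge d$ now holds on $[\sigma_k,T]$.

Next, make a local move with $|g|\le\min\{d/2,1/(50k^2)\}$, which keeps $y\ne0$ up to $s_{k+1}$. A perturbation $g$ displaces each arc by at most $\sup\|g\|$, and $\rho_k-\eta\ge d$. Hence (6) holds for $k+1$ with $\rho_{k+1}=d/2$. By (2),
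$$\rho_{k+1}\ge c\,k^{-17}\rho_k\,\omega(\rho_k), \tag{7}$$
where $c>0$ depends only on $\tau$.

*Step 4: We compare with Newton's recursion.* Consider the endless round. Since $\omega(2^{-k})\le\min\{\frac12,C'k^{-p}\}$ for some $C'$, there is an integer $Q\ge1$ such that $r_{Qk_0}\le\rho_{k_0}$ and
$$\omega(2^{-k})^{Q-1}\le c\,k^{-17}\qquad\text{for all }k\ge1.$$
If $\rho_k\ge r_{Qk}$, then (7) and $r_j\le2^{-j}$ give
$$\rho_{k+1}\ge\omega(2^{-k})^{Q-1}r_{Qk+1}\ge r_{Q(k+1)}.$$
Thus $\|y(s_k)\|\ge r_{Qk}$ for all $k\ge k_0$. By (5), $N_\omega(\varphi(t))\le Q(\lceil2t/\tau\rceil+1)$ for large $t$. ∎

## V. Limits for Continuous Dynamics

For continuous $f$, we surround the origin with a low but steep barrier. To advance against it in time, the controller must enter unexplored territory shortly after an update, with an input that is large compared with the funnel. Removing the rest of the barrier then forces a second update.

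**Theorem 8.** *If $\varphi$ is admissible for the class of continuous maps, then $\varphi$ is bounded.*

*Proof.* Suppose that $\varphi$ is unbounded, and start with $f=0$. We show that round $m$ can be ended by changing $f$ only in $B_{1/m}$, and by at most $7\varepsilon$ in the supremum norm, where $\varepsilon=2^{-m}$. The limit is then continuous, and smooth outside $0$, which gives the contradiction.

*Step 1: We wait until the funnel is narrow.* Let $L-1$ be a Lipschitz constant of $f$ at the start of the round. Put $T=1/(20(L+1))$ and $\tau=\min\{1/m,T/4\}$, and restart the times $s_k$ at the current time. Make local moves inside $B_{1/m}$, of total $C^1$ norm at most $\varepsilon$. Unless the round ends, we reach a time $t'\ge1$ at which $\psi=1/\varphi(t'-1)$ satisfies
$$L\psi\le\varepsilon/4,\qquad\psi\le\varepsilon\tau/16.$$
For all subsequent choices of $f$, the solution lies in $B_\psi$ on $[t'-1,\infty)$.

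Let $2\rho=\min\{1/m,\min_{[0,t']}\|y\|\}$. Replace $f$ by $f(0)+f_1$, where $f_1=(1-\Theta(\cdot/(2\rho)))(f-f(0))$. Then $f_1=0$ on $B_\rho$, and $\|f_1\|\le\varepsilon/4$ on $B_\psi$.

*Step 2: We erect the barrier.* For large $\Lambda$, put $\bar r=\rho/2+2\varepsilon/\Lambda<\rho$. Choose a smooth function $b:\mathbb R_{\ge0}\to[0,4\varepsilon]$, supported in $(\rho/4,\rho)$, with
$$b(r)=3\varepsilon-\Lambda(r-\rho/2)\ \text{ on }[\rho/2,\bar r],\qquad b\le\varepsilon\ \text{ on }[\bar r,\infty).$$
Add the radial field $b(\|y\|)y/\|y\|$ to $f$. With $r=\|y\|$ and $v=u+f(0)$, the system reads
$$\dot y=v+f_1(y)+b(r)\,y/r.$$

Fix $t''>t'$ with $\varphi(t'')\ge2/\rho$, independently of $\Lambda$. The running minimum of $r$ is locally Lipschitz, and it falls from $\rho/2+\varepsilon/\Lambda$ to $\rho/2$ within $[t',t'']$. Hence there is a time $t^*\in(t',t'')$, not an update time, such that
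$$r(t^*)=\min_{[0,t^*]}r\in\Big(\frac\rho2,\frac\rho2+\frac\varepsilon\Lambda\Big),\qquad\dot r(t^*)\le-\frac\varepsilon{\Lambda t''}.$$

From now on, $v$ denotes its value at $t^*$, and $q=\langle v,y\rangle/\|v\|$. Since $\dot r=b(r)+\langle v,y\rangle/r$ in $B_\rho$, we have $\|v\|>2\varepsilon$ and $q(t^*)<0$. While this input is applied and $y\in B_\psi$,
$$\dot q\ge\|v\|-\varepsilon/4+b(r)q/r\ge\varepsilon/2\qquad\text{whenever }q\ge0\text{ or }b(r)\le\varepsilon. \tag{8}$$

*Step 3: We show that, for large $\Lambda$, an update occurs in $(t^*-\tau/2,t^*)$.* Suppose that the input is constant on $S=[t^*-\tau/2,t^*]$. By (8), $q<0$ on $S$. Thus $\dot r<0$ whenever $r=\rho$, so the solution cannot leave $B_\rho$ during $S$. Inside $B_\rho$,
$$\ddot r=b'(r)\dot r+\frac{\|v\|^2-\langle v,y/r\rangle^2}{r}\ge b'(r)\dot r.$$
So $\dot r\exp(-\int b'(r)\,dt)$ is nondecreasing there, and it is negative at $t^*$. Hence $r$ decreases on the part of $S$ spent in $B_\rho$.

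It follows that $S$ consists of a possibly empty initial part with $r\ge\bar r$ and a final part with $\rho/2<r\le\bar r$. By (8), the initial part has length at most $4\psi/\varepsilon\le\tau/4$. On the final part, which has length at least $\tau/4$, we have $\dot r(t)\le\dot r(t^*)e^{\Lambda(t^*-t)}$. Integration gives
$$\frac{2\varepsilon}\Lambda\ge\frac{\varepsilon}{\Lambda^2t''}\big(e^{\Lambda\tau/4}-1\big).$$
This is false for large $\Lambda$. We fix such a $\Lambda$.

*Step 4: We force a second update.* The ball $B_{r^*}$, with $r^*=r(t^*)$, is unvisited up to $t^*$. Multiply $b$ by a smooth cutoff with values in $[0,1]$ that equals $1$ on $[r^*,\infty)$ and $0$ on $[0,r^*-\kappa]$. Consider the solution from $y(t^*)$ with the input held fixed.

We have $\dot r(t^*)<0$, and the cutoff can only decrease the radial velocity. For small $\kappa$, this solution therefore enters $B_{r^*-\kappa}$ within time $\tau/8$, with $q<0$. It then satisfies $\dot y=v$ until $q=0$.

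If this straight line meets the origin, add $\varepsilon\Theta(8y/\rho)\nu$ to $f$, where $\nu$ is a unit vector orthogonal to $v$. This leaves the equation for $q$ unchanged and makes $\langle y,\nu\rangle>0$ at the moment when $q=0$.

In either case, the solution avoids the origin. After it enters $B_{r^*-\kappa}$, (8) gives $\dot q\ge\varepsilon/2$, so it leaves $B_\psi$ within time $4\psi/\varepsilon\le\tau/4$.

The controller must therefore update in $(t^*,t^*+3\tau/8]$. Together with Step 3, this yields a sampling interval shorter than $\tau$, with $y\ne0$ up to its end. The total change of $f$ is at most $\varepsilon+\varepsilon/4+4\varepsilon+\varepsilon<7\varepsilon$. ∎

## VI. Examples

We now evaluate the conditions for standard function classes.

**Corollary 9.** *Let $n\ge2$, let $y^0\ne0$, and let $\varphi$ be positive, continuous and nondecreasing with $\varphi(0)\|y^0\|<1$. Each inequality below is to hold for some $C>0$ and all large $t$.*

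1) *For continuous maps, $\varphi$ is admissible if and only if it is bounded.*

2) *For $C^{1,\omega}$ with $\omega(r)$ comparable to $|\ln r|^{-p}$ near $0$, where $p>0$, it is admissible if and only if $\varphi(t)\le t^{Ct}$.*

3) *For each of the classes $C^{1,\beta}_{\mathrm{loc}}$ with $0<\beta\le1$ and $C^m$ with $2\le m\le\infty$, it is admissible if and only if $\varphi(t)\le\exp(e^{Ct})$.*

4) *For locally Lipschitz maps and for $C^1$, the condition $\varphi(t)\le e^{Ct}$ is sufficient, and $\varphi(t)\le t^{Ct}$ is necessary.*

*Proof.* Assertion 1) follows from Section II and Theorem 8. For the others, put $x_j=\ln(1/r_j)\ge j\ln2$.

In case 2), $x_{j+1}=x_j+p\ln x_j+O(1)$, so $x_j$ is comparable to $j\ln j$. Theorems 2 and 7 give the claim.

For $\omega(r)$ comparable to $r^\beta$, we have $x_{j+1}=(1+\beta)x_j+O(1)$, so $\ln x_j\sim j\ln(1+\beta)$. Theorems 2 and 5 give 3), because each class in 3) contains $C^\infty$ and is contained in some $C^{1,\beta}_{\mathrm{loc}}$.

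Assertion 4) follows from Theorem 2 and from 2), since $C^{1,\omega}\subseteq C^1$. ∎

The table shows which funnels are admissible. Each function is to be scaled so that $\varphi(0)\|y^0\|<1$.

| $\varphi(t)$ | continuous | locally Lipschitz, $C^1$ | logarithmic modulus of $Df$ | $C^{1,\beta}_{\mathrm{loc}}$, …, $C^\infty$ |
|---|---|---|---|---|
| bounded | yes | yes | yes | yes |
| $\ln(e+t)$, $e^t$ | no | yes | yes | yes |
| $(1+t)^t$ | no | open | yes | yes |
| $\exp(t^2)$, $\exp(e^t)$ | no | no | no | yes |
| $\exp(e^{t^2})$ | no | no | no | no |

For instance, the Lorenz system simulated in [7] is smooth. The controller of Section III regulates it to any set point inside a doubly exponentially shrinking funnel, with a positive minimum inter-event time and without knowing its equations.

## VII. Conclusion

In dimension at least two, the boundedness assumption on the funnel function in [7] cannot be removed for continuous dynamics by any deterministic causal controller, even for a constant reference. Smoothness allows the funnel to close on a set point. When the derivative has at least a logarithmic modulus of continuity, Newton's recursion gives the exact limit up to a constant rescaling of time, and even infinite smoothness permits no more than doubly exponential decay. We have not decided whether a superexponential funnel is admissible for Lipschitz or $C^1$ dynamics. Randomized controllers and noisy measurements also remain to be studied.

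## References

[1] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, pp. 471–493, 2002.

[2] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control – a survey," *Annu. Rev. Control*, vol. 60, 101024, 2025.

[3] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," in *Proc. 58th IEEE Conf. Decision and Control*, 2019.

[4] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Syst.*, vol. 33, pp. 151–194, 2021.

[5] L. Lanza, D. Dennstädt, K. Worthmann, P. Schmitz, G. D. Şen, S. Trenn, and M. Schaller, "Sampled-data funnel control and its use for safe continual learning," *Syst. Control Lett.*, vol. 192, 105892, 2024.

[6] T. Berger, H. Gernandt, and P. Mitra, "Euler time-discretization of funnel-controlled dynamics," arXiv:2610.27185, 2026.

[7] J. Schaa and T. Berger, "Event-triggered funnel control for output reference tracking of unknown nonlinear systems," arXiv:2610.22153, 2026.

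[8] A. V. Proskurnikov and M. Mazo Jr., "Lyapunov event-triggered stabilization with a known convergence rate," arXiv:1803.08980, 2018.

[9] O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, "Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs," arXiv:2610.17484, 2026.

[10] F. Xue and L. Guo, "On limitations of the sampled-data feedback for nonparametric dynamical systems," *J. Syst. Sci. Complex.*, vol. 15, 2002.

[11] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, 1970.

[12] D. E. Miller and E. J. Davison, "An adaptive controller which provides an arbitrarily good transient and steady-state response," *IEEE Trans. Autom. Control*, vol. 36, pp. 68–81, 1991.

[13] R. Brent, S. Winograd, and P. Wolfe, "Optimal iterative processes for root-finding," *Numer. Math.*, vol. 20, pp. 327–341, 1973.

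[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
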